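# Peer Oversight by Whole Factories: Two Agents or Almost All

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohsen and Naumov showed that if peer $k$-oversight can be achieved by redistributing the individual nodes of a decision mechanism, then $k$ agents suffice and a redistribution can be found in polynomial time. Their examples distribute something coarser: $n$ factories that act once each, in a fixed order. For this kind of control, both results survive for $k\le 2$. Both fail for every $k\ge3$, the second assuming the Exponential Time Hypothesis (ETH). If $k$-oversight is achievable and $3\le \ell\le k\le n$, then the worst-case number of agents needed for $\ell$-oversight, over arbitrary finite action sets, is exactly
$$\ell-1+\left\lceil \frac{n-k+1}{\lfloor (k-2)/(\ell-2)\rfloor}\right\rceil .$$
This equals $n$ when $\ell=k$. With two actions per factory, the formula holds up to an additive $O(\log n)$ for fixed $k$, and up to an additive 3 when $\ell=k$ and $n\ge k+8$. For fixed $k\ge3$, achievability can be decided from a table of all $N$ plays in time $N^{O(\log\log N)}$, and under ETH the order of this exponent is optimal.

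*Keywords:* counterfactual responsibility, peer oversight, mechanism design, lower bounds, localised errors

## 1. Introduction

A decision mechanism ensures *peer $k$-oversight* if, whenever harm occurs, at least $k$ agents had at some moment an individual strategy to prevent it (Mohsen and Naumov, 2026). This article asks how many agents that takes when a role in the mechanism cannot be split between them. We begin with an example.

### 1.1. Nodes and Factories

Mohsen and Naumov illustrate oversight with factories that, one after another, dump a pollutant into lakes. Each factory is run by one agent. In their six-factory example, 2-oversight is first ensured by three agents and then, after the factories change hands, by two. They generalise this observation to a theorem: $k$ agents are enough whenever $k$-oversight is achievable.

That theorem redistributes the *nodes* of the decision tree. It may therefore put a factory under one agent after one history and under another agent after a different history. The following variation of their example shows that this freedom matters.

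Suppose that there are four lakes and five factories, acting in the order F1 to F5. Factory F1 is connected to every lake. Each of the other four is connected to all lakes but one, and they miss different lakes. Every factory dumps one portion into one of its lakes. The fish in a lake die if it receives four portions.

Once F1 has chosen a lake, only that lake is in danger, and each of the other three factories connected to it can save the fish. Thus, four agents ensure 3-oversight: give F2 to F5 to different agents and F1 to any of them.

Three agents cannot do this. Each of the two agents who do not control F1 would need a factory at every lake, and hence at least two of the factories F2 to F5. The third agent would be left with F1 alone, and F1 alone can never save the fish.

### 1.2. Contribution

We determine how large this loss can be. Let $\nu(n,k,\ell)$ be the largest number of agents needed for $\ell$-oversight, over all $n$-factory processes in which some distribution of the factories ensures $k$-oversight. Taking $\ell<k$ lets the designer trade some oversight for a smaller team.

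**Theorem 1** computes $\nu(n,k,\ell)$ for all $1\le\ell\le k\le n$. Two agents suffice whenever 2-oversight is achievable, so the six-factory observation does generalise. For $k\ge3$, however, $k$-oversight can require a separate agent for every factory.

The extremal example has one factory with many actions, whereas the factories of Mohsen and Naumov have two. Simply spreading a large choice over several binary factories does not preserve the argument, because these factories can go to different agents and make all of them responsible. **Theorem 2** overcomes this with an error-correcting code. For fixed $k$, binary processes attain $\nu(n,k,\ell)$ up to an additive $O(\log n)$. In particular, for any $k\ge 3$ and $m$, there is a binary process that admits $k$-oversight but in which $m$ agents cannot ensure even 3-oversight.

**Theorem 3** sharpens the case $\ell=k\ge3$. For $n\ge k+8$, the binary worst case lies between $n-3$ and $n-1$ agents.

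**Theorem 4** treats the complexity of deciding whether a process, given as a table of $N$ plays, admits $k$-oversight. This takes polynomial time for $k\le2$. For fixed $k\ge3$, it takes time $N^{O(\log\log N)}$ and, under ETH, cannot be done in time $N^{o(\log\log N)}$.

## 2. Processes, Responsibility, and Peer Oversight

**Definition 1.** A *process* consists of finite action sets $D_1,\dots,D_n$, each with at least two elements, and a nonempty set $H\subseteq D_1\times\dots\times D_n$. The indices $1,\dots,n$ are *factories*, the elements of the product are *plays*, and the plays in $H$ are *harmful*. A *node* is a prefix of a play. The process is *binary* if every $D_t$ is $\{0,1\}$.

A *distribution* $\alpha$ assigns an agent $\alpha(t)$ to each factory $t$. A strategy of an agent chooses the actions of its factories, knowing all earlier actions.

**Definition 2.** An agent *wins* at a node if it has a strategy that, from this node, avoids $H$ whatever the other agents do. It is *responsible* along a harmful play if it wins at some prefix of the play. A distribution *ensures $k$-oversight* if at least $k$ agents are responsible along every harmful play.

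These are the definitions of Mohsen and Naumov applied to the tree of nodes, with each level of the tree under one agent. Let $\mu(P,k)$ be the least number of agents in a distribution that ensures $k$-oversight in process $P$, or $\infty$ if there is no such distribution. We say that $P$ *admits* $k$-oversight if $\mu(P,k)<\infty$.

**Definition 3.** For $1\le\ell\le k\le n$, let $\nu(n,k,\ell)$ be the maximum of $\mu(P,\ell)$ over the $n$-factory processes $P$ that admit $k$-oversight. Let $\nu_2(n,k,\ell)$ be the same maximum over binary processes.

Along a play, an agent *forfeits* at factory $t$ if it wins just before $t$ acts but not just after. We use the next lemma throughout, usually without reference.

**Lemma 1.**
1. *If an agent controls the next factory, then it wins at a node iff it wins at some child. Otherwise, it wins at the node iff it wins at every child.*
2. *An agent is responsible along a harmful play iff it forfeits along that play. It can forfeit only at its own factories.*
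3. *Whether an agent wins at a node depends only on the set of later factories that it controls. Enlarging this set preserves winning.*

*Proof.* Items 1 and 3 are immediate from Definition 2. Item 2 follows from item 1 because nobody wins at the end of a harmful play. ∎

Let $P^+$ be the process $P$ preceded by a new binary factory. Its harmful plays are the plays $1x$ with $x$ harmful in $P$.

**Lemma 2.** $\mu(P^+,k+1)=\mu(P,k)+1$ *for each $k\ge1$.*

*Proof.* A new agent who controls the new factory wins at the root. This proves "$\le$".

Conversely, take a distribution that ensures $(k+1)$-oversight in $P^+$, and let agent $a$ control the new factory. By Lemma 1, any other agent responsible along $1x$ is responsible along $x$ in $P$. There are always at least $k$ such agents. Remove $a$ and hand its remaining factories to any other agent. ∎

## 3. First Result: The Exact Number of Agents

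For $3\le\ell\le k\le v$, write
$$g=\left\lfloor\frac{k-2}{\ell-2}\right\rfloor,\qquad \Phi(v)=\ell-1+\left\lceil\frac{v-k+1}{g}\right\rceil .$$
The upper bound rests on the fact that one agent can be made responsible along all harmful plays at no cost to the others.

**Lemma 3.** *If a process admits $k$-oversight, then some distribution ensures $k$-oversight and has an agent who wins at the root.*

*Proof.* Take a distribution that ensures $k$-oversight. Let $u$ be a shortest node at which some agent $a$ wins, and let $t$ be its length. Give factories $1,\dots,t$ to $a$. Now $a$ can reach $u$ alone, so it wins at the root.

By item 3 of Lemma 1, nothing has changed at nodes of length at least $t$. By the choice of $u$, nobody used to win at a shorter node. Thus, no agent loses responsibility along any play. ∎

The next lemma supplies the counting for two of our lower bounds.

**Lemma 4.** *Let $3\le\ell\le k\le v$. Let $V$ be a set of $v$ factories, and let agent $a$ control at least one of them. If $|\{a\}\cup\alpha(T)|\ge\ell$ for every $k$-element set $T\subseteq V$, then there are at least $\Phi(v)$ agents.*

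*Proof.* Let $a$ control $n_0\ge1$ factories of $V$, and let the other agents in $\alpha(V)$ control $n_1\ge\dots\ge n_h$ of them. The assumption gives $h\ge \ell-1$ and $n_0+n_1+\dots+n_{\ell-2}\le k-1$. Hence, $n_{\ell-2}\le g$. The remaining $h-\ell+2$ agents control at least $v-k+1$ factories of $V$ in total, and at most $g$ each. Therefore, $h+1\ge\Phi(v)$. ∎

**Theorem 1.** *Let $1\le\ell\le k\le n$. If $\ell\le2$, then $\nu(n,k,\ell)=\ell$. If $\ell\ge3$, then $\nu(n,k,\ell)=\Phi(n)$. In particular, $\nu(n,k,k)=n$ for $k\ge3$.*

*Proof. Upper bound.* Take the distribution of Lemma 3, in which an agent $a$ wins at the root. There are at most $n-1$ other agents, and at least $k-1$ of them are responsible along each harmful play. If a group of agents is merged, then the merged agent is responsible wherever a member was. For $\ell=1$, merge all agents. For $\ell=2$, merge all agents except $a$.

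For $\ell\ge3$, divide the agents other than $a$ into $\Phi(n)-1$ possibly empty groups. One group has size at most $k-2-(\ell-3)g$, and the others have size at most $g$. This is possible because the total capacity is
$$k-2+g\lceil(n-k+1)/g\rceil\ge n-1.$$
Any $\ell-2$ groups contain at most $k-2$ agents. Thus, after each group is merged, agent $a$ and at least $\ell-1$ others are responsible along every harmful play.

*Lower bound.* At least $\ell$ agents are always needed because $H\ne\varnothing$. Suppose that $\ell\ge3$. Let factory 1 choose either "stop" or a $(k-1)$-element set $T'\subseteq\{2,\dots,n\}$, and let the other factories be binary. A play is harmful if a set $T'$ is chosen and all its members play 1. Giving each factory its own agent ensures $k$-oversight.

Under any distribution, forfeits along a harmful play that starts with $T'$ occur only at factory 1 and at members of $T'$. Every $k$-element set of factories contains such a set $T'$. Therefore, if the distribution ensures $\ell$-oversight, then Lemma 4 applies with $V=\{1,\dots,n\}$ and $a=\alpha(1)$. ∎

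## 4. Second Result: Binary Factories Give Almost the Same Trade-off

In the last example, only one agent can gain responsibility from the choice of $T'$. In this section, we reproduce that effect with binary factories. The first step is a code that takes all influence away from the agents who control few of them.

**Lemma 5.** *Let $\Omega$ be a nonempty finite set and let $d\ge72\ln(300|\Omega|)$ be an integer. There is a map $\gamma:\{0,1\}^d\to\Omega$ with the following property. For every family of pairwise disjoint sets of positions, each of size at most $d/3$, and every $\omega\in\Omega$, there is a word $c$ such that $\gamma(c)=\omega$ and $\gamma(y)=\omega$ whenever $y$ differs from $c$ only inside one set of the family.*

*Proof.* Choose $Q=300|\Omega|$ words $c_1,\dots,c_Q$ independently and uniformly at random. Say that a set $E$ of positions *confuses* a pair $\{i,j\}$ if $c_i$ and $c_j$ differ in at least as many positions inside $E$ as outside $E$.

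If $|E|\le d/3$, then the number of differences outside $E$ minus the number inside has mean at least $d/6$. By the inequality of Hoeffding (1963), $E$ confuses a given pair with probability at most $e^{-2(d/6)^2/d}=e^{-d/18}$.

For pairs that form a forest on $\{1,\dots,Q\}$, the words $c_i\oplus c_j$ are independent. Hence, the probability that some $E$ of size at most $d/3$ confuses all edges of some 30-edge forest is at most
$$2^d\,Q^{60}\,e^{-30d/18}\le(2e^{-5/6})^d<1.$$
Fix words for which this does not happen. For each such $E$, the graph of confused pairs has a spanning forest with at most 29 edges. Thus, at most 58 indices belong to a pair confused by $E$.

Label the indices with elements of $\Omega$, using each label 300 times. Let $\gamma(y)$ be the label of a word $c_i$ nearest to $y$ in Hamming distance.

Consider a family as in the statement. We may assume that it contains the empty set. Repeatedly merge two members whose union has size at most $d/3$. At most five sets remain, because six would have total size greater than $d$. Since $5\cdot58<300$, some index $i$ labelled $\omega$ belongs to no pair confused by these sets. If $y$ differs from $c_i$ only inside one of them, then $y$ is strictly nearer to $c_i$ than to any other $c_j$. Take $c=c_i$. ∎

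We now describe the process. Fix $k\ge3$. Let $r=\lceil\log_2k\rceil$ and $s=4^rk$. Let $p$ be the least integer with $2^p>2s^2$, and let $W=\{0,1\}^{3p}$, with addition modulo 2 in each coordinate. Put
$$d=\lceil72\ln(300|W|n^s)\rceil,\qquad v=n-3p-d-2r,$$
and assume that $n$ is large enough that $v\ge|W|s$.

The last $v$ factories are called *vetoers*. A *menu* assigns a $k$-element set of vetoers to each word $z\in\{0,1\}^{2r}$, in such a way that these sets are pairwise disjoint. A menu uses $s$ vetoers, so there are at most $n^s$ menus. For each nonzero $i\in W$, fix a *reserve menu* $M_i$, with no vetoer used by two reserve menus. Let $\gamma$ be the map of Lemma 5, where $\Omega$ is the set of pairs of an element of $W$ and a menu.

**Definition 4.** The binary process $P_{n,k}$ has four stages.
1. The first $3p$ factories produce a word $x\in W$.
2. The next $d$ factories produce a word $y$. Let $\gamma(y)=(w,M)$. The *active menu* is $M$ if $x+w=0$, and $M_{x+w}$ otherwise.
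3. The next $2r$ factories produce a word $z$. The *committee* is the set that the active menu assigns to $z$.
4. The vetoers act. The play is harmful if every member of the committee plays 1.

This process admits $k$-oversight: if each factory has its own agent, then all members of the committee are responsible.

Informally, Stage 2 leaves at most two agents able to influence the menu. Stage 3 disarms one of them if they control few vetoers. Stage 1 deals with the case in which a single agent controls nearly all vetoers. We treat that case second.

Both proofs use a simple observation. If an agent's opponents control $j$ of the factories still to act in a stage, then the agent cannot confine the word of that stage to fewer than $2^j$ values.

**Lemma 6.** *Suppose that $\alpha$ ensures 3-oversight in $P_{n,k}$ and that, for each agent, there are at least $s$ vetoers it does not control. Then there is an agent $a$, controlling a vetoer, with the following property. For every $k$-element set $T$ of vetoers, there is a harmful play along which all responsible agents belong to $\{a\}\cup\alpha(T)$.*

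*Proof.* Call an agent *heavy* if it controls more than $d/3$ factories of Stage 2, and *light* otherwise. At most two agents are heavy. Whether an agent wins at the end of Stage 2 depends only on the active menu. Let $U$ be the set of heavy agents who win there for at least one menu.

**Claim 1.** *For every $k$-element set $T$ of vetoers, there is a harmful play along which all responsible agents belong to $U\cup\alpha(T)$.*

*Proof of Claim.* Build a menu $M$ greedily, starting with $M(0^{2r})=T$. For each $z\neq0^{2r}$, consider the agent who controls the Stage 3 factory at which $z$ has its first 1. Let $M(z)$ consist of $k$ unused vetoers that this agent does not control. Such vetoers exist because at most $s-k$ have been used so far.

Apply Lemma 5 to the Stage 2 sets of the light agents. For each $x\in W$, it gives a word $c^x$ for the pair $(x,M)$. Consider the harmful play in which $x=0$, $y=c^0$, $z=0^{2r}$, and all vetoers play 1.

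Nobody forfeits in Stage 3 of this play, because an agent who played 1 there would have no member in the committee. In Stage 4, forfeits occur only at members of $T$. Hence, an agent who wins at the end of Stage 2 or later belongs to $\alpha(T)$.

Suppose that an agent $b\notin\alpha(T)$ wins at an earlier node of the play. By following its strategy, $b$ still wins at the end of Stage 2, whatever the others do. If $b$ is heavy, then $b\in U$. If $b$ is light, let the others complete Stage 1 arbitrarily and play, or continue to play, their letters of $c^x$. The active menu is then $M$, for which $b$ does not win. This is a contradiction. ∎

If the heavy agents together controlled at least $k$ vetoers, then we could choose $T$ among those vetoers. Claim 1 would then contradict 3-oversight. Thus, each heavy agent controls fewer than $k\le2^r$ vetoers, and so it meets fewer than $2^r$ sets of any menu.

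To win at the end of Stage 2, an agent must force a committee in which it has a member. Hence, an agent in $U$ controls a vetoer and can confine $z$ to fewer than $2^r$ values. The latter requires more than $r$ of the $2r$ factories of Stage 3. Therefore, $|U|\le1$. Let $a$ be the member of $U$ or, if $U$ is empty, the agent controlling any vetoer. ∎

**Lemma 7.** *If some agent $e$ controls all but fewer than $s$ vetoers of $P_{n,k}$, then the distribution does not ensure 3-oversight.*

*Proof.* Let $I\subseteq W$ consist of 0 and all $i\ne 0$ such that $M_i$ uses a vetoer not controlled by $e$. Then $|I|\le s$. Say that an agent *can steer* at a node if it has a strategy from that node that guarantees $x+w\in I$.

If $x+w\notin I$, then $e$ controls every vetoer of the active menu. In this case, no other agent wins at the end of Stage 2, or later along a harmful play. Consequently, an agent other than $e$ who wins at an earlier node can steer there. It thus suffices to find a course of Stages 1 and 2 that ends with $x+w\notin I$ and along which at most one agent can ever steer.

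Call an agent *decisive* at a prefix $u$ of the Stage 2 word if, from $u$, it can confine $w$ to some set of at most $s$ values. This does not depend on $x$. An agent who can steer after $x$ and $u$ is decisive at $u$. An agent who can steer during Stage 1 is decisive at the empty word.

*Case I: at most one agent is decisive at the empty word.* Let $u$ be a shortest word at which some agent $a$ is decisive. It exists because everyone is decisive at a word of length $d$. Fix a strategy of $a$ that, from $u$, confines $w$ to a set $J$ with $|J|\le s$.

Choose $x\notin I+J$, then play $u$, and then let $a$ follow its strategy. This gives $x+w\notin I$. Before $u$ is reached, no agent other than $a$ can steer, by the choice of $u$ and the assumption of the case. From $u$ onwards, no agent other than $a$ can steer, because $a$ may keep following its strategy.

*Case II: two distinct agents are decisive at the empty word.* Let their strategies confine $w$ to sets $J$ and $J'$ of size at most $s$. Put $X=I+(J\cup J')$, so that $|X|\le2s^2<2^p$.

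If $x\notin X$, then each of the two strategies guarantees $x+w\notin I$. Every agent is distinct from at least one of the two decisive agents. Thus, after any $x\notin X$, nobody can steer as long as both strategies are followed. In particular, an agent who can steer during Stage 1 can confine $x$ to $X$.

Choose $x$ whose first $p$ letters do not begin any element of $X$, and let both strategies be followed in Stage 2. Along this course, an agent can steer only before the first $p$ letters are complete. To confine $x$ to fewer than $2^p$ values from there, it must control more than $p$ of the last $2p$ factories of Stage 1. At most one agent does. ∎

**Theorem 2.** *For each $k\ge3$, there is a constant $C$ such that, for all sufficiently large $n$ and all $\ell$ with $3\le\ell\le k$,*
$$\nu(n,k,\ell)-C\log n\;\le\;\nu_2(n,k,\ell)\;\le\;\nu(n,k,\ell).$$

*Proof.* The upper bound holds by Definition 3. Consider a distribution that ensures $\ell$-oversight in $P_{n,k}$. By Lemma 7, it satisfies the assumptions of Lemma 6. By Lemmas 6 and 4, it has at least $\Phi(v)\ge\Phi(n)-(n-v)$ agents. Finally, $n-v=O(\log n)$ for fixed $k$. ∎

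## 5. Third Result: Binary Factories Can Require $n-3$ Agents

When $\ell=k$, a different construction removes the logarithmic loss. It forces one agent to control all the factories that make the initial choice.

We identify a binary process with the Boolean function that equals 1 on its harmful plays, and we write conjunction as a product. A factory $t$ is a *checkpoint* of a harmful play $x$ if no harmful play begins with $x_1,\dots,x_{t-1},1-x_t$. The agent controlling a checkpoint is responsible along the play. A binary process is *slim* if each harmful play has at most two checkpoints.

**Definition 5.** Let $d,m\ge3$, and let $f_4,\dots,f_{2^d-1}$ be slim processes with factories $1,\dots,m$. Put
$$f_0=0,\qquad f_1=x_1x_2,\qquad f_2=x_1x_3,\qquad f_3=x_2x_3.$$
Their *funnel* is the following binary process. First, $d$ additional *head* factories write a number $y$ in binary, most significant digit first. Then factories $1,\dots,m$ play $x$. The play is harmful if $f_y(x)=1$. We call $f_1,\dots,f_{2^d-1}$ the *scenarios*.

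**Lemma 8.** *A distribution ensures 3-oversight in a funnel iff one agent $a$ controls all head factories and, in each scenario, at least two agents other than $a$ are responsible along every harmful play.*

*Proof.* An agent who controls the whole head wins at the root by choosing $y=0$. This proves the "if" part.

Conversely, suppose that $\alpha$ ensures 3-oversight. Let $a_1,\dots,a_d$ be the agents who control the head factories, in order.

**Claim 2.** *For each $i\le d$, agent $a_i$ wins at node $0^{i-1}$, and nobody forfeits along $0^i$.*

*Proof of Claim.* By induction, assume that nobody forfeits along $0^{i-1}$. Suppose that $a_i$ does not forfeit on the move to $0^{i-1}1$. Extend this node to a harmful play as follows. Where only one action leaves harm possible, take that action. Where both do, take one at which the acting agent does not forfeit, which exists by Lemma 1. Forfeits along this play occur only at checkpoints of a scenario. Hence, at most two agents are responsible, a contradiction.

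Thus, $a_i$ wins at $0^{i-1}$ but not at $0^{i-1}1$. Therefore, it wins at $0^i$. ∎

Let $u=0^{d-2}$, $b=a_{d-1}$, and $c=a_d$. The nodes $u01$, $u10$, and $u11$ start the scenarios $f_1$, $f_2$, and $f_3$. An agent wins at one of these nodes iff it controls one of the two factories in the corresponding product.

Along a harmful play through $u01$, only $c$, $\alpha(1)$, and $\alpha(2)$ can forfeit. Hence, these three agents are distinct.

Suppose that $b\ne c$. By Claim 2, agent $b$ wins at $u0$, and therefore at $u01$. Thus, $b\in\{\alpha(1),\alpha(2)\}$. Assume that $b=\alpha(1)$; the other case is the same with $u10$ and $u11$ exchanged. Agent $c$ does not forfeit on the move to $u10$, because winning at $u11$ but not at $u10$ would mean that $c=\alpha(2)$. Hence, only $b$ and $\alpha(3)$ can be responsible along a harmful play through $u10$. This contradiction shows that $b=c$.

The harmful plays through $u01$, $u10$, and $u11$ now show that $\alpha(1),\alpha(2),\alpha(3)$ are distinct. Suppose that $a_i\ne c$ for some $i\le d-2$. By Claim 2, agent $a_i$ wins at $u$, and thus at all three of these nodes. Then it controls two of the factories $1,2,3$, a contradiction.

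Therefore, $c$ controls the whole head. Any other responsible agent forfeits after the head, so it is responsible within the scenario. ∎

The next construction uses a fixed number of scenarios to force all of the factories $1,\dots,m$ to have different agents. We write $(x_t\,?\,f:f')$ for the function that equals $f$ if $x_t=1$ and $f'$ otherwise. For $m\ge7$, define
$$
\begin{aligned}
L_t&=\big(x_t\,?\,(x_{t+1}\,?\,x_{t+3}:x_{t+2}):L_{t+1}\big) &&\text{for } t\le m-3,\\
L_t&=x_m &&\text{for } m-2\le t\le m,\\
O_{i,e}&=x_i\,x_{\min(i+e,m)} &&\text{for } i<m \text{ and } e\in\{1,2,3\},\\
O_{i,4}&=x_i\,L_{i+1} &&\text{for } i<m,\\
S_i&=\big(x_{i-2}\,?\,O_{i,\,1+2x_{i-4}+x_{i-3}}:x_{i-1}x_i\big) &&\text{for } 5\le i<m,\\
K_i&=(x_{i-5}\,?\,S_i:K_{i+1}) &&\text{for } 6\le i<m,\\
K_m&=x_{m-1}x_m .
\end{aligned}
$$
Let $F_m$ be the funnel with $d=4$ whose twelve scenarios $f_4,\dots,f_{15}$ are
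$$
\begin{gathered}
x_1x_4,\quad x_4x_5,\quad x_4x_7,\quad (x_1\,?\,x_2:x_3)\,x_4,\quad (x_1\,?\,x_2:x_3)\,x_5,\quad (x_1\,?\,x_3:x_4)\,x_6,\\
O_{1,4},\quad O_{2,4},\quad O_{3,4},\quad O_{4,4},\quad S_5,\quad K_6 .
\end{gathered}
$$
Each scenario can be evaluated by reading variables in increasing order. Along each branch, exactly two variables are required to be 1, and both values of every other variable leave harm possible. Thus, every harmful play of a scenario has exactly two checkpoints.

**Lemma 9.** *For all $1\le i<j\le m$, some scenario of $F_m$ has a harmful play with checkpoints $i$ and $j$ such that*
1. *harm is certain once factory $j$ has acted, and*
2. *if any action $x_t$ with $t<j$ and $t\ne i$ is reversed, then some choice of $x_{t+1},\dots,x_j$ still makes harm certain.*

*Proof.* Let $e=\min(j-i,4)$. We describe a branch that passes through $O_{i,e}$ and ends at $x_j$. All variables not mentioned are set to 1. Item 2 is trivial for variables that the branch does not read.

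*Reaching $O_{i,e}$ when $i\le4$.* Either $O_{i,e}$ is one of the fifteen scenarios, or it is selected by $x_1$ in one of the three scenarios of the form $(x_1\,?\cdot:\cdot)\,x_j$. In the latter case, the other branch also ends at $x_j$.

*Reaching $O_{i,e}$ when $i\ge5$.* If $i=5$, use $S_5$. If $i\ge6$, use $K_6$ with $x_1=\dots=x_{i-6}=0$ and $x_{i-5}=1$, which leads to $S_i$. Inside $S_i$, encode $e$ by $x_{i-4}$ and $x_{i-3}$, and set $x_{i-2}=1$.

Each of the formulas $S_h$ and $K_h$ can be made true by choosing its variables of index at most $h$. Reversing $x_t$ for $t\le i-6$ leads to $S_{t+5}$, and reversing $x_{i-5}$ leads to $K_{i+1}$. Reversing $x_{i-4}$, $x_{i-3}$, or $x_{i-2}$ leaves the branch $x_{i-1}x_i$ available. In each case, harm can be made certain by factory $i+1\le j$.

*From $O_{i,e}$ to $x_j$.* If $e\le3$, no variable is read between $x_i$ and $x_j$. If $e=4$, set $x_{i+1}=\dots=x_{j-4}=0$ and $x_{j-3}=x_{j-2}=1$. Reversing $x_t$ for $i<t\le j-4$ makes available a branch that ends at $x_{t+2}$. Reversing $x_{j-3}$ leads to $L_{j-2}$, which has a branch that ends at $x_j$. Reversing $x_{j-2}$ leads to $x_{j-1}$. ∎

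**Lemma 10.** $\mu(F_m,3)=m+1$ *for each $m\ge7$.*

*Proof.* Give the head to one agent and each other factory to its own agent. By Lemma 8, this ensures 3-oversight.

Now let $\alpha$ be any distribution that ensures 3-oversight. By Lemma 8, one agent $a$ controls the head. Suppose that $a,\alpha(1),\dots,\alpha(m)$ are not all distinct. Let $j$ be the least index such that $\alpha(j)\in\{a,\alpha(1),\dots,\alpha(j-1)\}$. Scenario $f_1$ shows that $\alpha(1)\ne a$, so $j\ge2$. Choose $i<j$ such that $\alpha(j)\in\{a,\alpha(i)\}$.

By Lemma 8, some agent $b\notin\{a,\alpha(i)\}$ is responsible along the play of Lemma 9. It forfeits at one of its factories $t$. Then $t\ne i,j$, and $t<j$ by item 1 of Lemma 9. Because it forfeits at $t$, agent $b$ wins after the reversed action. By the minimality of $j$, and since $\alpha(j)\ne b$, it controls none of the factories $t+1,\dots,j$. This contradicts item 2 of Lemma 9. ∎

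**Theorem 3.** *If $k\ge3$ and $n\ge k+8$, then $n-3\le\nu_2(n,k,k)\le n-1$.*

*Proof.* The process $F_m$ has $m+4$ factories. The lower bound follows from Lemma 10 with $m=n-k-1$ and from $k-3$ applications of Lemma 2.

We prove the upper bound for all $n>k\ge2$ by induction on $k$. The case $k=2$ follows from Theorem 1. Suppose that $k\ge3$ and $\mu(P,k)=n$ for a binary process $P$ with $n$ factories. Then giving each factory its own agent ensures $k$-oversight. The agent of factory 1 is responsible along some play, since otherwise it could be merged with another agent. Hence, one action of factory 1 rules out harm. Up to renaming actions, $P=Q^+$ for a binary process $Q$ with $n-1$ factories. By Lemma 2, $\mu(Q,k-1)=n-1$, which contradicts the induction hypothesis. ∎

## 6. Fourth Result: Under ETH, 3-Oversight Has No Polynomial Algorithm

In this section, a process is given as a table that marks each of its $N$ plays as harmful or not. Its decision tree has fewer than $2N$ nodes, so the node-by-node algorithm of Mohsen and Naumov runs in time polynomial in $N$.

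ETH (Impagliazzo and Paturi, 2001) asserts that, for some $\varepsilon>0$, the satisfiability of 3-CNF formulas with $q$ variables cannot be decided in time $O(2^{\varepsilon q})$. We use the following consequence.

**Proposition 1** (Lokshtanov, Marx, and Saurabh, 2018). *Under ETH, no algorithm decides in time $2^{o(q\log q)}$ whether a given graph on $\{1,\dots,q\}^2$ has a clique of the form $\{(i,\sigma(i))\mid 1\le i\le q\}$, where $\sigma$ is an arbitrary function.*

**Lemma 11.** *From a graph on $\{1,\dots,q\}^2$ with $q\ge2$, one can construct in time $2^{O(q)}$ the table of a binary process with $3q+O(\log q)$ factories that admits 3-oversight iff the graph has such a clique.*

*Proof.* The process is a funnel. The factories after its head are, in order,
$$z,\quad c_1,\dots,c_q,\quad c'_1,\dots,c'_q,\quad r_1,\dots,r_q .$$
Let $\eta$ be a partial map on the factories other than $z$ such that its whole domain precedes its whole range. Define a process $f_\eta$ in which a play is harmful if $x_z=1$ and one of the following holds:

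- every factory in the domain plays 0;
- the first factory $t$ in the domain that plays 1 satisfies $x_{\eta(t)}=1$.

The only possible checkpoints are $z$ and $\eta(t)$, so $f_\eta$ is slim. We use the following scenarios:

1. $x_tx_{t'}$, for all distinct $t,t'\in\{z,c_1,\dots,c_q\}$. These include $f_1,f_2,f_3$.
2. $f_\eta$ with $\eta=\{c_j\mapsto c'_j\}$, for each $j$.
3. $f_\eta$ with $\eta=\{c_h\mapsto r_i\mid h\ne j\}\cup\{c'_h\mapsto r_{i'}\mid h\ne j'\}$, for each pair of non-adjacent vertices $(i,j)$ and $(i',j')$ with $i<i'$.

There are $O(q^4)$ scenarios. Repeating some of them if necessary, we obtain a funnel with $O(\log q)$ head factories.

Suppose that $\sigma$ defines a clique. Give the head to one agent and $z$ to a second agent. Using $q$ further agents, give $c_j$ and $c'_j$ to agent $j$, and give $r_i$ to agent $\sigma(i)$. Every map $\eta$ above then has a factory $t$ with $\alpha(t)=\alpha(\eta(t))$. Along a harmful play of $f_\eta$ in which the whole domain plays 0, the agent $\alpha(t)$ could have played 1 at $t$ and then 0 at $\eta(t)$. Thus, $\alpha(t)$ and $\alpha(z)$ are both responsible. Every other harmful play of a scenario has two checkpoints controlled by different agents. By Lemma 8, the distribution ensures 3-oversight.

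Conversely, suppose that $\alpha$ ensures 3-oversight. By Lemma 8 and item 1, the agents $\alpha(c_j)$ are distinct. Consider the harmful play of $f_\eta$ in which only $z$ plays 1. By Lemma 8, somebody forfeits at a factory $t\ne z$. This is possible only if $t$ is in the domain of $\eta$ and $\alpha(t)=\alpha(\eta(t))$.

By item 2, it follows that $\alpha(c'_j)=\alpha(c_j)$ for each $j$. Let $\sigma(i)=j$ if $\alpha(r_i)=\alpha(c_j)$, and let $\sigma(i)=1$ if there is no such $j$. By item 3, $\sigma(i)\ne j$ or $\sigma(i')\ne j'$ for each non-adjacent pair. Therefore, $\sigma$ defines a clique. ∎

**Theorem 4.** *Fix $k\ge1$, and consider the problem of deciding whether a process given by a table of $N$ plays admits $k$-oversight.*
1. *For $k\le2$, the problem is solvable in polynomial time.*
2. *For $k\ge3$, it is solvable in time $N^{O(\log\log N)}$. Under ETH, it is not solvable in time $N^{o(\log\log N)}$, even for binary processes.*

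*Proof.* By Lemma 1, a given distribution can be checked in polynomial time by backward induction. Also, $n\le\log_2N$. For $k\le2$, Theorem 1 leaves at most $2^n\le N$ distributions to check. In general, there are at most $n^n=N^{O(\log\log N)}$ of them, up to the names of the agents.

For the lower bound, apply Lemma 11 and then Lemma 2, the latter $k-3$ times. The resulting table has $N=2^{O(q)}$ plays. An algorithm with running time $N^{o(\log\log N)}$ would contradict Proposition 1. ∎

## 7. Related Work

The closest work is that of Mohsen and Naumov (2026), from whom we take the notion of peer oversight and the setting of lakes and factories. Their theorems concern the redistribution of individual nodes, and our results do not contradict them. Our Lemma 1 is essentially their Lemmas 1–3. The idea of following a path that avoids forfeits, used in Claim 2, comes from their proof that the responsibility index is a ranking function. We know of no earlier general bounds on the number of agents when whole factories are distributed.

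The strategic reading of counterfactual responsibility in sequential settings appears in Yazdanpanah et al. (2019), Baier, Funke, and Majumdar (2021), and Shi (2024). Jiang and Naumov (2025) study mechanisms in which each agent acts once in a fixed order. These are our processes with a separate agent for each factory. For mechanisms given by formulas, they prove that the absence of a responsibility gap is $\Pi_3$-complete. Their question is the verification of a fixed arrangement, whereas ours is the choice of one.

The power of a coalition that controls some bits of a sequence is a classical topic; see Ben-Or and Linial (1985) and Lichtenstein, Linial, and Saks (1989). In that literature the remaining bits are random. Here they are adversarial, and several disjoint coalitions must have power at once.

Lemma 5 is a variant of the codes for localised errors of Bassalygo, Gelfand, and Pinsker (1989), in which the encoder knows a set containing all corrupted positions. Our encoder knows only a disjoint family of candidate sets. The framework for the lower bound in Theorem 4 is due to Lokshtanov, Marx, and Saurabh (2018).

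## 8. Conclusion

When factories must be assigned whole, the rule that $k$ agents suffice for achievable $k$-oversight holds exactly for $k\le2$. For larger $k$, the number of agents can be as large as the number of factories, or within three of it for large binary processes. Lowering the target does not restore a bounded team: however much oversight a process admits, a fixed number of agents may be unable to make more than two of them responsible for every harm.

Two gaps remain, both for binary processes. We do not know which of $n-3$, $n-2$, and $n-1$ is the value in Theorem 3, or whether the logarithmic term in Theorem 2 is needed when $\ell<k$.
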